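\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}

\title{A Sharp Quantitative Mesh Independence Principle\\ for the Barzilai-Borwein Method in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barzilai-Borwein (BB) method needs neither function values nor second derivatives, which makes it attractive for PDE-constrained optimization. We ask whether its iterates inherit the order of the discretization uniformly in the iteration index, as those of Newton's method do. In the first part, we prove that a consistency error $\eta$ changes the whole sequence of iterates by $O(\eta^{\theta(\kappa)})$, where $\kappa$ is the condition number of the Hessian at the solution. This holds for either BB rule, globally for quadratic and locally for nonlinear problems. The exponent is explicit: it equals $1$ exactly for $\kappa\le2$, equals $1/2$ at $\kappa=3+2\sqrt2$, and behaves like $3.59/\kappa$ for large $\kappa$. In the second part, iteration counts are shown to be mesh independent for all tolerances down to $C\eta^{\theta(\kappa)}$, and both results are shown to be sharp for every $\kappa>2$. The results are applied to Dirichlet boundary control.
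\end{abstract}

\section{Introduction}

The gradient method of Barzilai and Borwein \cite{BB} takes its step-length from the secant equation, and its convergence theory is by now well developed. For strictly convex quadratic functions, superlinear convergence in two dimensions was studied in \cite{BB,Dai}. Global and R-linear convergence in any finite dimension are due to Raydan \cite{Ray} and to Dai and Liao \cite{DL}. Azmi and Kunisch \cite{AK,AK2} extended R-linear convergence to Hilbert spaces, including a local result for nonlinear problems. In terms of the condition number $\kappa$, Li and Sun \cite{LS} obtained the factor $1-1/\kappa$, and Yang and Yuan \cite{YY} found the sharp worst-case factor $(\kappa-1)/(\kappa+1)$. Superlinear convergence and its failure in dimensions three and higher are investigated in \cite{Gu,LJH}. These rates describe a single sequence of iterates. Much less is known about the distance between two sequences generated from nearby data, although computations show that the method is very sensitive \cite{DA}.

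In PDE-constrained optimization this comparison cannot be avoided, since the method is formulated in a function space and executed on a mesh. We consider
\[
\min_{u\in\cH}\cF(u)
\]
in a real Hilbert space $\cH$, and denote the gradient of $\cF$ by $\cG$. With $\cG_k:=\cG(u_k)$, $\cS_{k-1}:=u_k-u_{k-1}$ and $\cY_{k-1}:=\cG_k-\cG_{k-1}$, the two step-size rules are
\[
\alpha_k^{BB1}:=\frac{(\cS_{k-1},\cY_{k-1})}{(\cS_{k-1},\cS_{k-1})},\qquad
\alpha_k^{BB2}:=\frac{(\cY_{k-1},\cY_{k-1})}{(\cS_{k-1},\cY_{k-1})}.
\]

\begin{algo}[BB-method]\label{alg}
Let $u_1\in\cH$ and $\alpha_1>0$ be given, and fix one of the two rules. For $k=1,2,\dots$:
\begin{enumerate}
\item If $\cG_k=0$, set $u_j:=u_k$ for all $j>k$ and stop.
\item If $k\ge2$, compute $\alpha_k$ by the chosen rule.
\item Set $u_{k+1}:=u_k-\cG_k/\alpha_k$.
\end{enumerate}
\end{algo}

Let $u_k^h$ and $\cG_k^h$ be the iterates and gradients for an approximation $\cF^h$ with consistency error $\eta_h$, and put
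\[
k^*(\epsilon):=\min\{k:\|\cG_k\|<\epsilon\},\qquad k_h^*(\epsilon):=\min\{k:\|\cG_k^h\|<\epsilon\}.
\]
For Newton's method, the mesh independence principle of \cite{ABPR} includes the statement that the discrete iterates approximate the continuous ones with the order of the discretization, uniformly in $k$. For the BB-method, a qualitative principle is proved in \cite[Section 3]{AK}, see also \cite{AK2}. Under a pointwise consistency assumption, any fixed number of discrete iterates converges as $h\to0$. Moreover, there is an integer $\ell$ such that, for each $\epsilon$, one has $k^*(\epsilon)-\ell\le k_h^*(\epsilon)\le k^*(\epsilon)$ for all $h$ below some $h_\epsilon$. The size of $h_\epsilon$ is not estimated, so the result does not cover tolerances that are tied to the mesh, such as $\epsilon=\eta_h$. We therefore ask:
\begin{quote}
\emph{How large can $\sup_k\|u_k^h-u_k\|$ be, and down to which tolerance is the iteration count mesh independent?}
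\end{quote}
We are not aware of an earlier treatment of either question. Both are answered by the same exponent. For $\kappa\le2$ we put $\theta(\kappa):=1$. For $\kappa>2$ we define $\theta=\theta(\kappa)\in(0,1)$ by
\begin{equation}\label{theta}
\max_{\Lambda>1}\frac{\Lambda^\theta-1}{\Lambda+1}=\frac1{\kappa-1}.
\end{equation}
There is exactly one solution, because the left side increases strictly and continuously from $0$ to $1$ for $\theta\in(0,1)$. Some values, with decimals rounded, are
\[
\begin{array}{c|ccccc}
\kappa&\le2&3&3+2\sqrt2&10&100\\\hline
\theta(\kappa)&1&0.81&1/2&0.32&0.035
\end{array}
\]
Dividing \eqref{theta} by $\theta$ and letting $\kappa\to\infty$ gives $\kappa\theta(\kappa)\to\Lambda_*=3.591\ldots$, where $\Lambda_*\log\Lambda_*=\Lambda_*+1$.

Our first contribution is the estimate
\[
\sup_{k\ge1}\|u_k^h-u_k\|\le C\eta_h^{\theta(\kappa)}.
\]
The difficulty is that a perturbation changes the step-sizes, and these act back on the iterates with a delay. This feedback is unstable already in two dimensions. We control it by a Lyapunov function for the \emph{linearized} iteration, valid along every trajectory and for arbitrary spectrum.

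Our second contribution is that $|k_h^*(\epsilon)-k^*(\epsilon)|$ is bounded for all $\epsilon\ge C\eta_h^{\theta(\kappa)}$, and that neither this range nor the above estimate can be improved for any $\kappa>2$. In particular, mesh independence can fail for $\epsilon=\eta_h$. For the Hessians $\cT+\beta I$ of optimal control, with $\cT$ positive, compact and of infinite rank, the full order is preserved for all data if and only if $\|\cT\|\le\beta$.

Section~\ref{s2} contains the sensitivity analysis. Section~\ref{s3} derives the mesh independence principle and proves its sharpness. Section~\ref{s4} treats a Dirichlet control problem, and a technical lemma is proved in the Appendix.

\section{Sensitivity Analysis}\label{s2}

This section has two parts. The first studies the recursion generated by a quadratic function, with remainder terms. The second reduces the general problem to this recursion. We write $\cB_\tau(u^*)$ for the open ball of radius $\tau$ around $u^*$ and make the following assumptions.

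\begin{itemize}
\item[A0:] $\cF$ is twice continuously Fr\'echet differentiable on $\cB_\tau(u^*)$, the derivative $\cG'$ has Lipschitz constant $L$ there, and $\cG(u^*)=0$. The spectrum of $\cA:=\cG'(u^*)$ has endpoints $0<\delta_{\inf}<\delta_{\sup}$. We set $\kappa:=\delta_{\sup}/\delta_{\inf}$.
\item[A1:] $\cF^h$ is twice continuously Fr\'echet differentiable on $\cB_\tau(u^*)$, the derivative $(\cG^h)'$ has Lipschitz constant $L$ there, and for some $\eta_h>0$
\[
\sup_{u\in\cB_\tau(u^*)}\big(\|\cG^h(u)-\cG(u)\|+\|(\cG^h)'(u)-\cG'(u)\|\big)+\|u_1^h-u_1\|+|\alpha_1^h-\alpha_1|\le\eta_h .
\]
\end{itemize}

In A1 the discrete functional is regarded as a functional on $\cH$. This is a quantitative assumption, stronger than the pointwise consistency used in \cite{AK}. Section~\ref{s4} shows how it arises. The same step-size rule is used for $\cF$ and $\cF^h$.

\begin{theorem}\label{T1}
Let A0 hold and let $\alpha_1>0$. There are positive constants $\zeta,\bar\eta,C_*$, depending only on $\delta_{\inf},\delta_{\sup},L,\tau,\alpha_1$, with the following property. If $u_1\in\cB_\zeta(u^*)$ and A1 holds with $\eta_h\le\bar\eta$, then Algorithm~\ref{alg} is well defined for $\cF$ and $\cF^h$, and
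\begin{equation}\label{main}
\sup_{k\ge1}\big(\|u_k^h-u_k\|+\|\cG_k^h-\cG_k\|\big)\le C_*\,\eta_h^{\theta(\kappa)} .
\end{equation}
If $L=0$, then $\zeta$ can be taken proportional to $\tau$. Hence for quadratic $\cF$ and $\cF^h$ every $u_1\in\cH$ is admissible.
\end{theorem}

The proof occupies the rest of this section. Dividing $\cF,\cF^h,\alpha_1,\alpha_1^h$ by $\delta_{\sup}-\delta_{\inf}$ does not change the iterates, so we may assume that
\[
\cA=T+\mu I,\qquad 0\le T\le I,\qquad \mu=\frac1{\kappa-1}.
\]

\subsection{Quadratic Functions}

Let $R(q):=(Tq,q)/\|q\|^2$. For a quadratic function and the rule BB1 we have $\alpha_k=x_k+\mu$, where
\[
x_{k+1}=R(\cG_k),\qquad \cG_{k+1}=-\frac{B_k\cG_k}{x_k+\mu},\qquad B_k:=T-x_kI .
\]
We shall show that, apart from the common denominators $x_k+\mu$, the gradient is bounded essentially by $\prod x_k$, and its derivative with respect to the data by $\prod W(x_k)$. Here
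\[
W(x):=\max\Big\{x,\ 1-x,\ \tfrac34,\ \sqrt{\tfrac{13}5x(1-x)}\Big\}\in\big[\tfrac34,1\big]\qquad(0\le x\le1).
\]
We abbreviate $W_k:=W(x_k)$. Note that $\|B_k\|\le W_k$, and that $W(x)=1-x$ for $x\le\frac14$.

The first lemma will combine the two bounds. Weighted geometric means were used in \cite{YY,YY2} for the two extreme spectral components of one gradient sequence. We apply such a mean to the gradient and its derivative.

\begin{lemma}\label{Lw}
Let $\theta=\theta(\kappa)$. There is $\sigma\in(0,\min\{1,\mu\})$ such that
\[
W(x)^\theta\max\{x,\sigma\}^{1-\theta}\le x+\mu\qquad\text{for all }x\in[0,1].
\]
\end{lemma}

\begin{proof}
For $\kappa\le2$ we have $\theta=1$ and $W\le1\le\mu$. Let $\kappa>2$, and choose $\sigma$ so small that also $\sigma^{1-\theta}\le\mu$. This settles $x\le\sigma$, so let $x>\sigma$. If $W(x)=x$, the claim is trivial. If $W(x)=1-x$, it follows from \eqref{theta} with $\Lambda=(1-x)/x$.

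In the remaining cases $x>\frac14$, so $W(x)=4^tx$ with $t\in[0,1]$. The number $a:=\frac15\log4$ satisfies $\mathrm ea>\frac34$ and $\mathrm e^{2a}>\frac{26}{15}$. Since $\mathrm e^y\ge\mathrm ey$, we obtain
\[
x\mathrm e^{a/x}>\tfrac34,\qquad
x^2\mathrm e^{2a/x}=x^2\mathrm e^{2a}\mathrm e^{2a(1-x)/x}\ge2\mathrm ea\,\mathrm e^{2a}x(1-x)\ge\tfrac{13}5x(1-x).
\]
Thus $W(x)\le x\mathrm e^{a/x}$, which means $xt\le\frac15$. By convexity, and by \eqref{theta} with $\Lambda=4$,
\[
W(x)^\theta x^{1-\theta}-x=x(4^{\theta t}-1)\le xt(4^\theta-1)\le\tfrac15(4^\theta-1)\le\mu.\qedhere
\]
\end{proof}

Next we bound the gradient. The proof adapts the induction over the spectrum from \cite{Ray,DL,AK,LS} so as to retain the dependence on the individual step-sizes.

\begin{lemma}\label{Ld}
Let $\sigma\in(0,1]$, $x_1\in[0,1]$ and $q_1,\dots,q_n\in\cH$. Suppose that for $k<n$
\[
q_k\ne0,\qquad x_{k+1}=R(q_k),\qquad\|q_{k+1}-B_kq_k\|\le e_k\|q_k\|.
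\]
Then, with $C$ depending only on $\sigma$,
\[
\|q_n\|\le C\|q_1\|\prod_{k<n}(1+Ce_k)\max\{x_k,\sigma\}.
\]
\end{lemma}

\begin{proof}
Assume $n\ge2$. Put $m_k:=\max\{x_k,\sigma\}$ and $y_k:=q_k/\prod_{j<k}m_j$. Then $y_{k+1}=B_ky_k/m_k+f_k$ with $\|f_k\|\le e_k\|y_k\|/\sigma$. Let $N:=\|y_1\|+\sum_{k<n}\|f_k\|$ and $\lambda_i:=(3/2)^i\sigma$, and let $P_i$ be the spectral projection of $T$ for $[0,\lambda_i]$. We show by induction on $i$ that
\[
\|P_iy_k\|\le C_iN\qquad(k\le n),
\]
with $C_i\ge1$ depending only on $\sigma$ and $i$. For $i=0$ this holds with $C_0=1$, since $\|B_kP_0\|\le m_k$.

Assume it for $i$, and let $Q:=P_{i+1}-P_i$. If $\|Qy_l\|\ge2C_iN$, then at least $\frac45$ of the spectral mass of $y_l$ lies above $\lambda_i$. In that case $x_{l+1}\ge\frac45\lambda_i\ge\frac12\lambda_{i+1}$, and so $\|B_{l+1}Q\|\le m_{l+1}$. Given $k$, let $j\le k$ be the last index with $\|Qy_j\|<2C_iN$. It exists because $\|y_1\|\le N$. Among the operators $B_lQ/m_l$ with $j\le l<k$, the first two have norm at most $1/\sigma$ and the others have norm at most $1$. Hence $\|Qy_k\|\le\sigma^{-2}(2C_i+1)N$, which completes the induction.

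Since $P_i=I$ as soon as $\lambda_i\ge1$, we get $\|y_n\|\le C(\|y_1\|+\sum_{k<n}e_k\|y_k\|)$. The same holds for every smaller $n$, and the discrete Gronwall inequality gives the claim.
\end{proof}

For the derivative we need two inequalities. The first concerns a step without delay. There the variation of the step-size acts as a reflection, and removing a multiple of the new gradient produces a gain.

\begin{lemma}\label{La}
Let $\|\hat q\|=1$, $y:=R(\hat q)$, $B:=T-yI$, $p\perp\hat q$ and $s:=(B\hat q,p)$. Then $\|B\hat q\|^2\le y(1-y)$, and there is $\gamma$ with $|\gamma|\le4$ such that
\[
\|B(p-\gamma s\hat q)-2s\hat q\|^2\le W(y)^2\|p\|^2-\tfrac85s^2 .
\]
\end{lemma}

\begin{proof}
Replacing $T$ by $I-T$ if necessary, we may assume $y\le\frac12$. Put $d:=1-2y\ge0$ and $\omega:=y(1-y)$. From $T^2\le T$ we get $B^2\le dB+\omega I$. As $(B\hat q,\hat q)=0$, this gives $\|B\hat q\|^2\le\omega$, and hence $s^2\le\omega\|p\|^2$. The Cauchy-Schwarz inequality for the nonnegative form of $I-T$ gives $s^2\le(1-y)((I-T)p,p)$, that is,
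\[
(Bp,p)\le(1-y)\|p\|^2-\frac{s^2}{1-y}.
\]
Since $(B(p-\gamma s\hat q),\hat q)=s$, subtracting $2s\hat q$ does not change the norm of $B(p-\gamma s\hat q)$. Moreover,
\begin{align*}
\|B(p-\gamma s\hat q)\|^2&\le d\big((Bp,p)-2\gamma s^2\big)+\omega\big(\|p\|^2+\gamma^2s^2\big)\\
&\le(1-y)^2\|p\|^2-\Big(\frac d{1-y}+2d\gamma-\omega\gamma^2\Big)s^2 .
\end{align*}
For $y\le\frac15$ take $\gamma=2$. Then the last bracket is at least $\frac{12}5-\frac{16}{25}>\frac85$. For $y>\frac15$ take $\gamma=d/\omega\le\frac{15}4$. Then the bracket equals $(1-y)^2/\omega-1$, and the right side is
\[
(1-y)^2\Big(\|p\|^2-\frac{s^2}\omega\Big)+s^2\le W(y)^2\Big(\|p\|^2-\frac{s^2}\omega\Big)+s^2\le W(y)^2\|p\|^2-\tfrac85s^2.\qedhere
\]
\end{proof}

The second inequality bounds the cost of an arbitrary variation of an arbitrary step-size.

\begin{lemma}\label{Lb}
Let $x\in[0,1]$ and $B:=T-xI$. There is $\tilde\gamma$ with $|\tilde\gamma|\le\frac43$ such that
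\[
\|Bw-(I-\tilde\gamma B)z\|^2\le W(x)^2\|w\|^2+2\|z\|^2\qquad\text{for all }w,z\in\cH .
\]
\end{lemma}

\begin{proof}
It suffices to find $\tilde\gamma$ with
\begin{equation}\label{ell}
\frac{b^2}{W(x)^2}+\frac{(1-\tilde\gamma b)^2}2\le1\qquad\text{for all }b\in[-x,1-x].
\end{equation}
Indeed, the operator $X(w,z):=W(x)^{-1}Bw-2^{-1/2}(I-\tilde\gamma B)z$ then satisfies $XX^*\le I$, so $\|X\|\le1$.

For $x\le\frac14$ take $\tilde\gamma=1/(1-x)$. The left side of \eqref{ell} is convex in $b$, and its values at the endpoints are $(x^2+\frac12)/(1-x)^2\le1$ and $1$. The case $x\ge\frac34$ is symmetric.

Let $\frac14<x<\frac34$. For $|\tilde\gamma|\le\frac43$, the set $\{b:\frac{16}9b^2+\frac12(1-\tilde\gamma b)^2\le1\}$ is an interval of length $\sqrt{4P-32/9}\,/P$, where $P:=\frac{16}9+\frac12\tilde\gamma^2\in[\frac{16}9,\frac83]$. This length is at least $1$, because $(P-\frac43)(P-\frac83)\le0$. The interval is $[-\frac14,\frac34]$ for $\tilde\gamma=\frac43$, and $[-\frac34,\frac14]$ for $\tilde\gamma=-\frac43$. By continuity its left endpoint equals $-x$ for some $\tilde\gamma$. Since $W\ge\frac34$, \eqref{ell} follows.
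\end{proof}

We come to the key estimate. The operators $B_k$ and $B_{k+1}$ commute, so two BB steps can be read as an undelayed step followed by an arbitrary one. The gain of Lemma~\ref{La} at one index then pays for the cost of Lemma~\ref{Lb} at the next.

\begin{lemma}\label{Lk}
Let $q_1,\dots,q_n\in\cH\setminus\{0\}$, $v_1,\dots,v_n\in\cH$, $v_0:=0$, $x_1\in[0,1]$, $\xi_1:=0$, and
\[
x_{k+1}:=R(q_k),\qquad\xi_{k+1}:=2(B_{k+1}q_k,v_k)/\|q_k\|^2 .
\]
Suppose that for $1\le k<n$
\begin{align}
\|W_kq_{k+1}-B_kq_k\|&\le e_k\|q_k\|,\label{ha}\\
\|W_kv_{k+1}-B_kv_k+\xi_k(I+\nu_kB_k)q_k\|&\le e_k(\|v_k\|+\|v_{k-1}\|)+\eta\|q_k\|,\label{hb}
\end{align}
where $\eta\ge0$, $|\nu_k|\le K$ and $\sum_{k<n}e_k\le K$. Then $\|v_n\|\le C(\|v_1\|+\eta\|q_1\|)$, with $C$ depending only on $K$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $K$.

\emph{Step 1: Preliminary bounds.} By Lemma~\ref{La}, $\|B_{k+1}q_k\|^2\le\frac5{13}W_{k+1}^2\|q_k\|^2$. Hence \eqref{ha} gives
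\[
\|q_{k+1}\|\le C\|q_k\|,\qquad\|q_{k+2}\|\le\big(\sqrt{5/13}+C(e_k+e_{k+1})\big)\|q_k\|,
\]
and therefore
\begin{equation}\label{qdec}
\|q_k\|\le C(4/5)^{k-j}\|q_j\|\qquad(j\le k).
\end{equation}
Write $v_k=p_k+c_kq_k$ with $p_k\perp q_k$, and let $p_0:=0$, $\hat q_k:=q_k/\|q_k\|$ and $s_k:=(B_{k+1}\hat q_k,p_k)$. Then
\begin{equation}\label{xi}
\xi_{k+1}q_k=2s_k\hat q_k,\qquad2|s_k|\le\|p_k\|,\qquad|\xi_k|\,\|q_k\|\le C\|p_{k-1}\|.
\end{equation}
Put
\[
M_k:=\max_{j\le k}\|v_j\|+\eta\|q_1\|,\qquad d_k:=e_{k-1}+e_k+e_{k+1}+(4/5)^k,
\]
where $e_j:=0$ unless $1\le j<n$. Then $\sum_{k\ge0}d_k\le C$, the right side of \eqref{hb} is at most $C(e_k+(4/5)^k)M_k$, and $M_{k+1}\le CM_k$.

\emph{Step 2: The orthogonal components.} Let $2\le k\le n-2$. Using \eqref{hb} twice and \eqref{ha} once, we find
\begin{align*}
W_kW_{k+1}v_{k+2}={}&B_kB_{k+1}v_k-\xi_kB_{k+1}q_k-\xi_{k+1}B_kq_k\\
&-(\nu_k\xi_k+\nu_{k+1}\xi_{k+1})B_kB_{k+1}q_k+O(d_kM_{k+1}).
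\end{align*}
Take $\gamma$ from Lemma~\ref{La} for $(\hat q_k,p_k)$ and $\tilde\gamma$ from Lemma~\ref{Lb} for $x_k$, and set
\[
w:=B_{k+1}(p_k-\gamma s_k\hat q_k)-2s_k\hat q_k,\qquad z:=\xi_kB_{k+1}q_k .
\]
The preceding identity becomes
\[
W_kW_{k+1}v_{k+2}=B_kw-(I-\tilde\gamma B_k)z+\tilde c\,B_kB_{k+1}q_k+O(d_kM_{k+1}),
\]
where $\tilde c:=c_k+\gamma s_k/\|q_k\|-(\tilde\gamma+\nu_k)\xi_k-\nu_{k+1}\xi_{k+1}$. By \eqref{xi}, $|\tilde c|\,\|q_k\|\le CM_k$. So, by \eqref{ha}, the term containing $\tilde c$ is a multiple of $q_{k+2}$ up to $O(d_kM_k)$. We project onto $q_{k+2}^\perp$, square, and apply Lemmas~\ref{Lb} and~\ref{La}. This yields
\begin{equation}\label{two}
\|p_{k+2}\|^2\le\|p_k\|^2-\frac85\frac{s_k^2}{W_{k+1}^2}+\frac{2\|z\|^2}{W_k^2W_{k+1}^2}+Cd_kM_{k+1}^2 .
\end{equation}
To estimate $z$, recall that $x_{k+1}$ minimizes $x\mapsto\|(T-xI)q_k\|$. For $\lambda,x\in[0,1]$ we also have
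\[
|(\lambda-1+x)(\lambda-x)|=\big|(\lambda-\tfrac12)^2-(x-\tfrac12)^2\big|\le\tfrac14 .
\]
Together with \eqref{ha} and $W\ge\frac34$, this gives
\[
\|B_{k+1}q_k\|\le\|(T-(1-x_{k-1})I)q_k\|\le\tfrac43\big(\tfrac14+e_{k-1}\big)\|q_{k-1}\|.
\]
Thus $\|z\|\le\frac23|s_{k-1}|+Cd_kM_k$, and
\[
\frac{2\|z\|^2}{W_k^2W_{k+1}^2}\le\frac{128}{81}\frac{s_{k-1}^2}{W_k^2}+Cd_kM_k^2 .
\]
Since $\frac{128}{81}<\frac85$, inequality \eqref{two} shows that
\begin{equation}\label{lyap}
V_k:=\|p_{k+1}\|^2+\|p_k\|^2+\frac85\frac{s_{k-1}^2}{W_k^2}\qquad\text{satisfies}\qquad V_{k+1}\le V_k+Cd_kM_{k+1}^2 .
\end{equation}
As $V_2\le CM_3^2\le CM_1^2$, summation gives
\begin{equation}\label{pb}
\max_{j\le k}\|p_j\|^2\le CM_1^2+C\sum_{j<k}d_{j-1}M_j^2\qquad(k\le n).
\end{equation}

\emph{Step 3: The parallel components.} By \eqref{ha}, \eqref{hb} and \eqref{xi},
\[
|c_{j+1}-c_j|\,\|q_{j+1}\|\le\|v_{j+1}-c_jq_{j+1}\|\le C(\|p_j\|+\|p_{j-1}\|+d_jM_j).
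\]
We multiply by $\|q_k\|/\|q_{j+1}\|$, sum over $j<k$, and use \eqref{qdec} to obtain
\[
|c_k|\,\|q_k\|\le CM_1+C\max_{j<k}\|p_j\|+C\sum_{j<k}d_jM_j .
\]
With \eqref{pb} and the Cauchy-Schwarz inequality, it follows that $M_k^2\le CM_1^2+C\sum_{j<k}(d_{j-1}+d_j)M_j^2$. Gronwall's inequality gives $M_n\le CM_1$.
\end{proof}

\subsection{General Objective Function}

We write $\eta:=\eta_h$ and connect the two problems by a segment. For $t\in[0,1]$, let $u_k(t)$, $g_k(t)$, $\alpha_k(t)$ be the iterates, gradients and step-sizes of Algorithm~\ref{alg} for $(1-t)\cF+t\cF^h$, started from $(1-t)(u_1,\alpha_1)+t(u_1^h,\alpha_1^h)$. A dot denotes the derivative with respect to $t$, and $\dot g_0:=0$.

We set $J:=I$ for BB1 and $J:=\cA^{1/2}$ for BB2. This is the usual reduction of the second rule to the first, see \cite{AK,YY}. As long as $g_k\ne0$, define
\[
x_1:=0,\qquad x_{k+1}:=R(Jg_k),\qquad a_k:=x_k+\mu,
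\]
and define the remainder $f_k$ by
\begin{equation}\label{rem}
g_{k+1}=-B_kg_k/a_k+f_k .
\end{equation}
Let $\sigma$ be as in Lemma~\ref{Lw}. Applying Lemma~\ref{Ld} to the vectors $(-1)^ja_1\cdots a_{j-1}Jg_j$, $k\le j\le n$, we find
\begin{equation}\label{gb}
\|g_n\|\le C\|g_k\|\prod_{j=k}^{n-1}\Big(1+C\frac{\|f_j\|}{\|g_j\|}\Big)\frac{\max\{x_j,\sigma\}}{a_j}.
\end{equation}

\begin{lemma}\label{Lr}
There are positive constants $\zeta$, $\bar\eta\le1$, $C$ and $\rho<1$, with the dependence stated in Theorem~\ref{T1}, such that the following holds for $u_1\in\cB_\zeta(u^*)$ and $\eta\le\bar\eta$.
\begin{enumerate}
\item[(i)] For all $t\in[0,1]$ the iterates are well defined, $\|g_1\|\le C$, and $\|g_{k+j}\|\le C\rho^j\|g_k\|$ for $k\ge1$, $j\ge0$. Moreover,
\[
\|u_k(1)-u_k(0)\|\le C(\|g_k(1)-g_k(0)\|+\eta).
\]
\item[(ii)] Each $g_n$ is continuous on $[0,1]$. Where $g_n\ne0$, the functions $g_1,\dots,g_n$ are continuously differentiable, $\|\dot g_1\|\le C\eta$, and for $k<n$
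\[
\|f_k\|\le e_k\|g_k\|,\qquad\|\dot f_k\|\le e_k(\|\dot g_k\|+\|\dot g_{k-1}\|)+C\eta\|g_k\|,\qquad e_k:=C(\eta+\rho^k).
\]
\end{enumerate}
If $L=0$, then $\zeta$ can be taken proportional to $\tau$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
By Lemma~\ref{Lr}(i), it suffices to show that
\begin{equation}\label{goal}
\|g_n(1)-g_n(0)\|\le C\eta^\theta\qquad\text{for all }n.
\end{equation}
For $n>1/\eta$ this follows from $\|g_n\|\le C\rho^n\le C\eta$. Let $n\le1/\eta$, so that $\sum_{k<n}e_k\le C$, and fix $t$ with $g_n(t)\ne0$. With $\xi_k:=\dot x_k$, differentiation of \eqref{rem} gives
\[
-a_k\dot g_{k+1}=B_k\dot g_k-\xi_k(I+B_k/a_k)g_k-a_k\dot f_k .
\]
At this fixed $t$, put
\[
\pi_k:=\prod_{j<k}\frac{W_j}{a_j},\qquad q_k:=\frac{(-1)^kJg_k}{\pi_k},\qquad v_k:=\frac{(-1)^kJ\dot g_k}{\pi_k}.
\]
Then $\xi_1=0$, and differentiating the Rayleigh quotient gives $\xi_{k+1}=2(B_{k+1}q_k,v_k)/\|q_k\|^2$. The operator $J$ commutes with $T$, and $J$, $J^{-1}$ and $\pi_{k-1}/\pi_k$ are bounded. By Lemma~\ref{Lr}(ii), the hypotheses of Lemma~\ref{Lk} therefore hold with $\nu_k=1/a_k$ and with constant multiples of $e_k$ and $\eta$. That lemma and \eqref{gb} give
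\[
\|\dot g_n\|\le C\eta\prod_{k<n}\frac{W(x_k)}{x_k+\mu},\qquad\|g_n\|\le C\prod_{k<n}\frac{\max\{x_k,\sigma\}}{x_k+\mu}.
\]
By Lemma~\ref{Lw}, $\|\dot g_n\|^\theta\|g_n\|^{1-\theta}\le C\eta^\theta$. In particular,
\[
\|\dot g_n(t)\|\le C\eta^\theta\qquad\text{whenever }\|g_n(t)\|\ge\eta^\theta .
\]
If $\|g_n\|>\eta^\theta$ on $[0,1]$, then \eqref{goal} follows by integration. Otherwise let $t_0$ and $t_1$ be the first and last points with $\|g_n\|\le\eta^\theta$. Integration over $[0,t_0]$ and $[t_1,1]$ bounds both $\|g_n(0)\|$ and $\|g_n(1)\|$ by $C\eta^\theta$, and \eqref{goal} holds again.
\end{proof}

\begin{remark}
The method can also be started from two points $u_0\ne u_1$ near $u^*$. Then $\alpha_1\ge\delta_{\inf}/2$, and the constants above depend on $\alpha_1$ only through a lower bound. If $\|u_i^h-u_i\|=O(\eta_h)$ for $i=0,1$, then $|\alpha_1^h-\alpha_1|=O(\eta_h)$. So \eqref{main} remains true, with $C_*$ and $\bar\eta$ depending also on $\|u_1-u_0\|$. On the other hand, the proof uses one operator $J$ throughout and does not cover switching between BB1 and BB2.
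\end{remark}

\section{Mesh Independence Principle}\label{s3}

\subsection{General Case}

The uniform estimate translates into an explicit range of tolerances.

\begin{theorem}\label{T2}
Under the assumptions of Theorem~\ref{T1}, let $E_h:=C_*\eta_h^{\theta(\kappa)}$. Then
\[
k^*(\epsilon+E_h)\le k_h^*(\epsilon)\le k^*(\epsilon-E_h)\qquad\text{for all }\epsilon>E_h .
\]
Moreover, there is an integer $\ell$, independent of $h$ and $\epsilon$, such that
\[
|k_h^*(\epsilon)-k^*(\epsilon)|\le\ell\qquad\text{for all }\epsilon\ge2E_h .
\]
\end{theorem}

\begin{proof}
The first assertion follows from $\big|\|\cG_k^h\|-\|\cG_k\|\big|\le E_h$. For $\epsilon\ge2E_h$, both counts lie between $k^*(3\epsilon/2)$ and $k^*(\epsilon/2)$. By Lemma~\ref{Lr}(i), these two numbers differ by at most $\ell$ if $C\rho^\ell\le\frac13$.
\end{proof}

We turn to lower bounds. Let $\cF(u)=\frac12(\cA u,u)-(b,u)$, where $\cA$ is bounded, self-adjoint and uniformly positive. Suppose that $\cA$ has eigenvalues $\lambda_1<\lambda_2<\lambda_3$ with unit eigenvectors $\phi_1,\phi_2,\phi_3$, and put
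\[
r:=\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1},\qquad
\Lambda:=\frac{2\lambda_3-\lambda_1-\lambda_2}{\lambda_2-\lambda_1},\qquad
\vartheta:=\frac{\log(1/r)}{\log\Lambda}.
\]
We choose
\[
u_1:=0,\qquad\alpha_1:=\tfrac12(\lambda_1+\lambda_2),\qquad b:=-J^{-1}(\phi_1+\phi_2).
\]
This gives the known balanced trajectory \cite{Dai,LS,YY}, for which $\alpha_k=\alpha_1$ and $\|J\cG_k\|=\sqrt2\,r^{k-1}$. We perturb only the linear term, replacing $b$ by $b-\eta J^{-1}\phi_3$, and mark the perturbed quantities by $\eta$. Then A1 holds with a constant multiple of $\eta$. All iterates stay in the span of $\phi_1,\phi_2,\phi_3$, so the perturbed problem may be posed on any finite-dimensional subspace containing this span.

\begin{theorem}\label{T3}
Suppose that $\Lambda>3$ and $\vartheta<1$. Then the following holds for either rule.
\begin{enumerate}
\item[(a)] There is $c>0$ such that $\sup_k\|u_k^\eta-u_k\|\ge c\eta^\vartheta$ for all sufficiently small $\eta>0$.
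\item[(b)] There is a sequence $\eta_n\to0$ such that $k^*(\epsilon_n)-k^*_{\eta_n}(\epsilon_n)\to\infty$ whenever $0<\epsilon_n=o(\eta_n^\vartheta)$. Moreover, $k^*_{\eta_n}(\eta_n)/k^*(\eta_n)\to\vartheta$.
\end{enumerate}
For every $\kappa>2$ there is such an operator $\cA$ with condition number $\kappa$ and $\vartheta=\theta(\kappa)$.
\end{theorem}

\begin{proof}
Let $g_k^i:=(J\cG_k^\eta,\phi_i)$, so that $(g_1^1,g_1^2,g_1^3)=(1,1,\eta)$. Write $\alpha_k^\eta=\alpha_1(1+r\chi_k)$. On this scale the three eigenvalues are located at $-1$, $1$ and $\Lambda$. Hence $\chi_1=0$ and
\begin{equation}\label{chi}
\chi_{k+1}=\frac{-(g_k^1)^2+(g_k^2)^2+\Lambda(g_k^3)^2}{(g_k^1)^2+(g_k^2)^2+(g_k^3)^2}.
\end{equation}
Step $k$ multiplies $|g_k^1|$, $|g_k^2|$, $|g_k^3|$ by
\begin{equation}\label{mult}
\frac{r(1+\chi_k)}{1+r\chi_k},\qquad\frac{r|1-\chi_k|}{1+r\chi_k},\qquad\frac{r(\Lambda-\chi_k)}{1+r\chi_k},
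\end{equation}
respectively. By induction, $-1<\chi_k<\Lambda$ and $g_k^1g_k^3\ne0$ for all $k$, and $\chi_k$ depends continuously on $\eta>0$. Put $y_k:=|g_k^3/g_k^1|$ and $Y_k:=\eta\Lambda^{k-1}$. As long as $g_k^2\ne0$, put $w_k:=\log|g_k^2/g_k^1|$.

\emph{Step 1: Growth of the third component.} We claim that there is $\bar Y>0$, independent of $\eta$, such that $Y_k\le\bar Y$ implies
\begin{equation}\label{loc}
|w_k|+|\chi_k|\le4\Lambda Y_k^2\le\tfrac12,\qquad\tfrac12\le\frac{y_k}{Y_k}\le2,\qquad\tfrac12\le\frac{|g_k^1|}{r^{k-1}}\le2 .
\end{equation}
We require $4\Lambda\bar Y^2\le\frac12$, so that the claim holds for $k=1$. If it holds up to $k$, then \eqref{chi} and \eqref{mult} give
\[
|\chi_{k+1}|\le|w_k|+\Lambda y_k^2,\qquad|w_{k+1}|\le|w_k|+3|\chi_k|.
\]
Thus $|w_{k+1}|+|\chi_{k+1}|\le16\Lambda Y_k^2\le4\Lambda Y_{k+1}^2$. The two quotients in \eqref{loc} at index $k+1$ are products of factors $1+O(|\chi_j|)$, and $\sum_{j\le k}|\chi_j|\le C\bar Y^2$. For small $\bar Y$ this closes the induction.

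For small $\eta$, let $k$ be the last index with $Y_k\le\bar Y$. Then $\Lambda^{-k}\asymp\eta$ and $r^k\asymp\eta^\vartheta$, so $|g_k^3|\ge c\eta^\vartheta$ by \eqref{loc}. Since $(J\cG_k,\phi_3)=0$ and $u_k^\eta-u_k=\cA^{-1}(\cG_k^\eta-\cG_k)+O(\eta)$, assertion (a) follows.

\emph{Step 2: Removal of the second component.} Fix $n$ and consider first $\eta=\bar Y\Lambda^{1-n}$. By \eqref{loc}, the three components are comparable at index $n$, uniformly in $n$. While $\chi_k<1$, each step multiplies both $|g_k^3/g_k^1|$ and $|g_k^3/g_k^2|$ by at least $D:=(\Lambda-1)/2>1$. By \eqref{chi}, we therefore have $\chi_m\ge1$ for some $m\in[n,n+N]$, with $N$ independent of $n$.

For this $m$, \eqref{loc} shows that $\chi_m\le\frac12$ if $\eta\le\bar Y\Lambda^{1-m}$. The intermediate value theorem yields
\[
\eta_n\in[\bar Y\Lambda^{1-n-N},\bar Y\Lambda^{1-n}]\qquad\text{with}\qquad\chi_m=1 .
\]
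From now on $\eta=\eta_n$. Then $r^n\asymp\eta_n^\vartheta$, and $g_j^2=0$ for $j>m$.

\emph{Step 3: The remaining iteration.} We are now in the two-dimensional situation of \cite{BB,Dai}; this reduction also occurs in \cite{Gu}. We need a bound that is uniform in $n$. By \eqref{chi} and \eqref{mult}, the numbers $z_j:=\log y_j$ satisfy
\[
z_{j+2}=z_{j+1}-2z_j\qquad(j>m).
\]
We claim that $\max\{z_{m+1},z_{m+2}\}\ge\frac12\log D$ or $z_{m+1}\le-\frac12\log D$. Suppose that $|z_{m+1}|\le\frac12\log D$. Since $y_{m+1}=Dy_m$, we get $(\Lambda-1)y_m^2\le2$, and \eqref{chi} gives $\chi_{m+1}\le1$. Hence $z_{m+2}\ge z_{m+1}+\log D\ge\frac12\log D$, as claimed.

The positive definite form $z_{j+1}^2-z_{j+1}z_j+2z_j^2$ doubles at each step. Therefore
\[
\max\{|z_j|,|z_{j+1}|\}\ge c\,2^{(j-m)/2}\qquad(j>m).
\]
For $j>m$ we also have
\[
\|\cG_{j+2}^\eta\|\le C\|(\cA-\alpha_{j+1}^\eta I)J\cG_j^\eta\|=C\,\frac{\lambda_3-\lambda_1}{2\cosh z_j}\,\|J\cG_j^\eta\| .
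\]
By \eqref{loc}, $\|\cG_n^\eta\|\le Cr^n$. Together with Lemma~\ref{Lr}(i), these estimates give
\[
\|\cG_{j+3}^\eta\|\le Cr^n\exp\big(-c\,2^{(j-m)/2}\big)\qquad(j>m).
\]
On the other hand, $\|\cG_j^\eta\|\ge cr^j$ for $j\le n$ by \eqref{loc}. For $\epsilon=\mathrm e^{-X}\eta_n^\vartheta$ with $X\ge0$ we conclude that
\[
n-C\le k^*_{\eta_n}(\epsilon)\le n+C\log(2+X),\qquad k^*(\epsilon)=n+\frac X{\log(1/r)}+O(1).
\]
Letting $X\to\infty$ gives the first assertion of (b). For $\epsilon=\eta_n$ we have $X=(1-\vartheta)n\log\Lambda+O(1)$ and $k^*(\epsilon)=n/\vartheta+O(1)$, which gives the second.

\emph{Step 4: Choice of the spectrum.} Let $\kappa>2$, $\theta=\theta(\kappa)$ and $\mu=1/(\kappa-1)$, and let $\Lambda$ be a maximizer in \eqref{theta}. Stationarity gives
\[
\theta(1+1/\Lambda)=1-\Lambda^{-\theta}\le\theta\log\Lambda .
\]
Since $\log3<\frac43$, this forces $\Lambda>3$. Take
\[
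\lambda_1=\mu,\qquad\lambda_2=\mu+\frac2{\Lambda+1},\qquad\lambda_3=\mu+1,
\]
and let the rest of the spectrum, if any, lie in $[\lambda_1,\lambda_3]$. These eigenvalues reproduce $\kappa$ and $\Lambda$, and $1/r=1+\mu(\Lambda+1)=\Lambda^\theta$. Hence $\vartheta=\theta$.
\end{proof}

\subsection{The Case of a Positive Compact Perturbation}

For the Hessians typical of optimal control, the threshold $\kappa=2$ is exact for each individual operator.

\begin{corollary}\label{cor}
Let $\cA=\cT+\beta I$, where $\beta>0$ and $\cT\ge0$ is self-adjoint, compact and of infinite rank. For either rule, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $b$, all initial data, and every family of quadratic approximations satisfying A1 with $\eta_h\to0$, we have $\sup_k\|u_k^h-u_k\|=O(\eta_h)$.
\item[(ii)] $\|\cT\|\le\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\kappa=1+\|\cT\|/\beta$, so (ii) implies (i) by Theorem~\ref{T1}. Let $\|\cT\|>\beta$. Take $\lambda_3=\beta+\|\cT\|$, and let $\lambda_1<\lambda_2$ be eigenvalues of $\cA$ approaching the accumulation point $\beta$. Then $\Lambda\to\infty$ and $r\Lambda\to\|\cT\|/\beta>1$. Thus $\Lambda>3$ and $\vartheta<1$ for a suitable pair, and Theorem~\ref{T3}(a) contradicts (i).
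\end{proof}

\begin{remark}
It was shown in \cite{AK} that $\|\cG_k\|$ decreases monotonically for quadratic problems with $\kappa<2$. The same threshold thus also separates full order from order reduction. In the extremal example the step-sizes adapt to the lower part of the spectrum and amplify an error at its upper end until this error becomes visible. Theorem~\ref{T1} shows that the delayed feedback, however irregular, never produces a worse exponent than this mechanism.
\end{remark}

\section{Application to an Optimal Control Problem with a PDE}\label{s4}

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$, let $f,y_d\in L^2(\Omega)$, and let $\cH=L^2(\Gamma)$. As in \cite[Section 4.1]{AK}, consider
\[
\cF(u)=\tfrac12\|y(u)-y_d\|_{L^2(\Omega)}^2+\tfrac\beta2\|u\|_{L^2(\Gamma)}^2,\qquad-\Delta y=f\ \text{in }\Omega,\quad y=u\ \text{on }\Gamma,
\]
with the state equation understood in the very weak sense. The Hessian is $\mathcal L^*\mathcal L+\beta I$, where the harmonic extension $\mathcal L:L^2(\Gamma)\to L^2(\Omega)$ is compact and injective.

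We use the piecewise linear discretization of \cite[Section 4.1.2]{AK} on quasi-uniform meshes. Let $\cH^h$ be the space of discrete controls and $\Pi^h$ the orthogonal projection onto it. The functional $\cF^h$ is obtained by replacing $y(u)$ with the finite element solution having boundary values $\Pi^hu$. It is defined on all of $\cH$, and $\cG^h$ maps $\cH^h$ into itself. Hence, for $u_1^h\in\cH^h$, Algorithm~\ref{alg} for $\cF^h$ is the usual discrete iteration.

The estimate for the discrete normal derivative of the adjoint state in \cite[Section 4.1.2]{AK} gives
\[
\|\cG^h(u)-\cG(u)\|\le Ch^{1/2}(1+\|u\|)\qquad\text{for all }u\in\cH .
\]
Both maps are affine, so their derivatives also differ by at most $Ch^{1/2}$. For $u_1\in H^{1/2}(\Gamma)$, $u_1^h=\Pi^hu_1$ and $\alpha_1^h=\alpha_1$, assumption A1 therefore holds on every ball with $\eta_h=O(h^{1/2})$. Put $\theta:=\theta(1+\|\mathcal L\|^2/\beta)$. For small $h$, Theorems~\ref{T1} and~\ref{T2} yield
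\[
\sup_k\|u_k^h-u_k\|_{L^2(\Gamma)}\le Ch^{\theta/2},\qquad|k_h^*(\epsilon)-k^*(\epsilon)|\le\ell\quad\text{whenever }h\le c\,\epsilon^{2/\theta}.
\]

\begin{remark}
Testing with constant functions gives $\|\mathcal L\|^2\ge|\Omega|/|\Gamma|$. On the unit square, $\kappa>2$ therefore holds for all $\beta<\frac14$. This includes the values $\beta=0.2$, $0.05$ and $0.01$ tabulated in \cite[Section 5]{AK}, where the spread of the iteration counts over the meshes grows as $\beta$ decreases. By Corollary~\ref{cor}, order reduction occurs at each of these values for suitable data and perturbations. We do not claim that this particular finite element scheme, or typical data, attain the worst-case exponent.
\end{remark}

\appendix
\section{Appendix: Proof of Lemma~\ref{Lr}}\label{app}

Let $i=1$ for BB1 and $i=2$ for BB2. For $g\ne0$ and self-adjoint operators $H,\tilde H$ within distance $\mu/2$ of $\cA$, define
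\[
\Phi(H,g):=\frac{(H^ig,g)}{(H^{i-1}g,g)}\ge\frac\mu2,\qquad
\Psi(H,\tilde H,g):=\frac{\cA}{\Phi(\cA,g)}-\frac H{\Phi(\tilde H,g)} .
\]
These maps are smooth and homogeneous of degree zero in $g$, and their derivatives up to order two are bounded for $\|g\|=1$. Since $\Psi(\cA,\cA,g)=0$ for all $g$, it follows that
\begin{equation}\label{psi}
\|\Psi\|+\|g\|\,\|\partial_g\Psi\|\le C(\|H-\cA\|+\|\tilde H-\cA\|).
\end{equation}

\emph{Verification of (i).} Let $\cG^t:=(1-t)\cG+t\cG^h$. For a number $\varepsilon_*\in(0,\mu/2)$ to be fixed below, put $\tau_*:=\min\{\tau,\varepsilon_*/(2L)\}$ and require $\bar\eta\le\frac12\min\{1,\varepsilon_*,\alpha_1\}$. Then $\|(\cG^t)'-\cA\|\le\varepsilon_*$ on $\cB_{\tau_*}(u^*)$.

Suppose that $u_1,\dots,u_n$ lie in this ball and that $g_1,\dots,g_{n-1}\ne0$. For $k<n$, let $H_k$ be the mean of $(\cG^t)'$ over the segment $[u_k,u_{k+1}]$. Then
\[
g_{k+1}=(I-H_k/\alpha_k)g_k,\qquad\alpha_{k+1}=\Phi(H_k,g_k),\qquad a_{k+1}=\Phi(\cA,g_k).
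\]
Since $-B_k/a_k=I-\cA/a_k$, we obtain
\begin{equation}\label{fk}
f_1=\Big(\frac\cA\mu-\frac{H_1}{\alpha_1(t)}\Big)g_1,\qquad f_k=\Psi(H_k,H_{k-1},g_{k-1})g_k\quad(k\ge2).
\end{equation}
Thus $\|f_1\|\le C\|g_1\|$, and $\|f_k\|\le C\varepsilon_*\|g_k\|$ for $k\ge2$. Moreover,
\[
\frac{\max\{x,\sigma\}}{x+\mu}\le\max\Big\{\frac1{1+\mu},\frac\sigma\mu\Big\}<1\qquad(0\le x\le1).
\]
If $\varepsilon_*$ is small enough in terms of $\mu$, then \eqref{gb} gives $\|g_l\|\le C\rho^{l-k}\|g_k\|$ for $k\le l\le n$, with some $\rho<1$. Since $\|g_1\|\le C(\zeta+\eta)$,
\[
\|u_{n+1}-u^*\|\le\zeta+\eta+C\sum_{k\le n}\|g_k\|\le C_0(\zeta+\eta),
\]
where $C_0\ge1$ is independent of $n$, $\tau$ and $L$. Choose $\zeta:=\tau_*/(4C_0)$ and $\bar\eta\le\zeta$. By induction, all iterates stay in $\cB_{\tau_*}(u^*)$. If $L=0$, then $\tau_*=\tau$, so $\zeta$ is proportional to $\tau$.

On this ball we have $\|u-\tilde u\|\le\frac2\mu\|\cG(u)-\cG(\tilde u)\|$. This gives the last estimate in (i). It also gives $\|u_k-u^*\|\le C(\|g_k\|+\eta)$, and hence
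\begin{equation}\label{Hk}
\|H_k-\cA\|\le C(\eta+\rho^k).
\end{equation}

\emph{Verification of (ii).} If $g_1,\dots,g_{j-1}$ do not vanish at $t_0$, then $u_k$, $g_k$ and $\alpha_k$ are continuously differentiable near $t_0$ for $k\le j$, by induction on $k$. If $j\le n$ is the first index with $g_j(t_0)=0$, then $\|g_n\|\le C\|g_j\|$ shows that $g_n$ is continuous at $t_0$. The bound for $f_k$ follows from \eqref{psi}, \eqref{fk} and \eqref{Hk}.

Now let $g_n(t)\ne0$ and $k<n$, and put $D_k:=\eta+\|\dot g_k\|+\|\dot g_{k-1}\|$. From
\[
\dot g_k=(\cG^t)'(u_k)\dot u_k+(\cG^h-\cG)(u_k)
\]
we obtain $\|\dot g_1\|\le C\eta$ and $\|\dot u_k\|\le C(\|\dot g_k\|+\eta)$. The operator $H_k$ need not be differentiable in $t$, but its pointwise Lipschitz constant satisfies
\[
l_k:=\limsup_{t'\to t}\frac{\|H_k(t')-H_k(t)\|}{|t'-t|}\le\eta+L(\|\dot u_k\|+\|\dot u_{k+1}\|).
\]
For $k\ge2$ this gives $l_{k-1}\le CD_k$. Since $\|g_k\|\le C\|g_{k-1}\|\le C$, it follows that
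\[
|\dot\alpha_k|\,\|g_k\|\le C\Big(l_{k-1}+\frac{\|\dot g_{k-1}\|}{\|g_{k-1}\|}\Big)\|g_k\|\le CD_k .
\]
The resulting bound also holds for $k=1$, because $|\dot\alpha_1|\le\eta$. Differentiating $u_{k+1}=u_k-g_k/\alpha_k$ now gives $\|\dot u_{k+1}\|\le CD_k$, and so $l_k\le CD_k$.

By \eqref{rem}, $f_k$ is differentiable. Taking difference quotients in \eqref{fk} and using \eqref{psi} and \eqref{Hk}, we find
\[
\|\dot f_k\|\le CD_k\|g_k\|+C(\eta+\rho^k)(\|\dot g_k\|+\|\dot g_{k-1}\|).
\]
Since $\|g_k\|\le C\rho^k$, this is the asserted estimate. \qed

\end{document}
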